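# Crowdsourcing Exploration without the Index Theorem

Claude

*Autonomous unpublished manuscript*

A platform recommends one of two service providers to a sequence of self-interested consumers. Outcomes are Bernoulli, unknown qualities have Beta priors, and the platform commits to a policy that maximizes discounted consumer surplus. Papanastasiou, Bimpikis and Savva showed that when one provider's quality is known, and indifferent consumers choose that provider, first best is attainable unless the other provider has a prior mean at most that quality and a Gittins index above it. We give a shorter, self-contained proof that uses neither the index theorem nor any property of the index beyond its definition. It rests on one comparison: a planner can use the unknown provider in a single period and leave all other periods unchanged. We also prove directly their linear-programming characterization for two unknown providers, with ties resolved in the platform's favor. Finally, with one known provider and history-dependent messages, first best remains attainable under positive summable discount weights and exogenously changing quality, provided the unknown provider has the strictly higher prior mean in every period.

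*Key words*: Bayesian social learning, incentivized exploration, multi-armed bandits, obedience

## 1. Introduction

A review platform learns about a service provider only when someone uses it. Each user wants the best service today, while the platform also values what her experience will teach later users. The platform can narrow this gap by reporting less than it knows, for instance by issuing a bare recommendation.

Papanastasiou, Bimpikis and Savva (2018), henceforth PBS, determined when this closes the gap entirely. Their central result (PBS Proposition 2) concerns a new provider $A$ facing an incumbent $B$ of known quality, with indifferent consumers choosing $B$. The platform can do as well as a planner who dictates every choice, except when the first consumer refuses to try $A$ although $A$'s Gittins index exceeds $B$'s quality.

The proof in PBS first identifies the planner's policy through the Gittins index theorem. It then shows that recommendations for $B$ are followed, because an index is at least the posterior mean. Last, it shows that recommendations for $A$ are followed, because posterior means form a martingale.

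We show that there is no need to identify the planner's policy. Suppose that $A$ has the higher prior mean and that future periods carry positive weight. An optimal planner must earn at least $A$'s prior mean in *every* period. Otherwise he could use $A$ unconditionally in the offending period and discard any observation he would not otherwise have had, which improves that period and changes no other. Each consumer therefore does at least as well by following the planner as by choosing either provider blindly. With two providers, that is all that obedience requires.

This argument, together with the boundary cases, proves the result of PBS in full (§5). Its only general tool is the existence of a stationary optimal policy, whose short proof we include. We then treat the other headline result of PBS, the linear program for two unknown providers (§6). There the method is the standard one, and our contribution is only a direct and complete derivation. In §7 we apply the one-period comparison to changing quality and non-geometric discounting.

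## 2. Related Literature

The model and the statements of our Propositions 1 and 2 are due to PBS; see also the survey by Bimpikis and Papanastasiou (2019). Exploration through recommendations was studied by Kremer et al. (2014) and Che and Hörner (2018), and is a dynamic form of Bayesian persuasion (Kamenica and Gentzkow 2011). Mansour et al. (2015) study regret with stochastic rewards, and Cohen and Mansour (2019) derive optimal policies for certain deterministic rewards.

Both of our lemmas have precedents. Lemma 1 is the familiar fact that, with two actions, obedience coincides with the coarse notion of obedience of Moulin and Vial (1978). It rearranges the total-expectation identity used by PBS and by Slivkins (2019, Chapter 11). Lemma 2 uses the principle that information can be ignored (Blackwell 1953). In bandits with one known arm, that principle underlies the classical fact that the unknown arm should be used whenever it is myopically better; see Berry and Fristedt (1985), and Fryer and Harms (2018) for a restless version. We apply the comparison to a whole period, without conditioning on the state, so that its conclusion is the obedience constraint itself. We are not aware of an earlier proof of the PBS result along these lines.

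The supporting result on stationary policies is due to Blackwell (1965). The occupation measures of §6 go back to Manne (1960); PBS rely on the general theory in Altman (1999).

## 3. Model Description

There are two providers, $S=\{A,B\}$, with independent qualities $p_A,p_B$. In the *general case* both qualities have Beta priors. In the *incumbent case* $p_A$ has a Beta prior and $p_B=r_B$ is known. Let $Z_t^i$ be the outcome that provider $i$ would deliver in period $t=1,2,\dots$. Given the qualities, these outcomes are independent, with $Z_t^i\sim\text{Bernoulli}(p_i)$. The period-$t$ consumer chooses a provider $y_t$ and receives $Z_t^{y_t}$.

The platform records the outcomes obtained from providers of unknown quality. (The outcomes of a known provider are independent noise.) The *state* $x_t$ lists the resulting Beta parameters, so using a known provider leaves the state unchanged. Write $r(x,i)$ for the posterior mean of $p_i$ in state $x$, and $\mathcal P_{xiz}$ for the probability of moving from $x$ to $z$ when $i$ is used. The prior means are
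$$m_i=r(x_1,i)=E[Z_t^i].$$

The designer commits to a *messaging policy* $g$, which maps the state, possibly at random, to a message in a discrete set containing $A$ and $B$. Each consumer knows the prior, the policy and her period. She sees only her message and maximizes her expected reward. The designer's payoff is
$$\pi(g)=E\Big[\sum_{t\ge1}\delta^{t-1}Z_t^{y_t}\Big],\qquad \delta\in[0,1).$$
As in PBS, an indifferent consumer chooses $B$ in the incumbent case and follows the designer's preference in the general case.

## 4. Analysis Preliminaries

**First Best.** A *control policy* $\sigma$ dictates $y_t$ as a function of past choices, recorded outcomes and an independent random seed. Its period-$t$ reward and its payoff are
$$u_t=E[Z_t^{y_t}]=E[r(x_t,y_t)],\qquad \pi(\sigma)=\sum_{t\ge1}\delta^{t-1}u_t .$$
Let $\pi^*=\sup_\sigma\pi(\sigma)$, and call $\sigma$ *first best* if it attains $\pi^*$. A messaging policy and the consumers' responses together form a control policy, so $\pi(g)\le\pi^*$.

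A control policy is *stationary* if it chooses, possibly with fresh randomness, on the basis of the current state alone. Some deterministic stationary policy is first best (Lemma 3 in the Appendix).

**Recommendations.** The designer may display a control policy's choices as recommendations. For a stationary policy this is a messaging policy. We call it an *incentive-compatible recommendation policy* (ICRP) if every consumer follows each recommendation that she receives with positive probability. Incentive compatibility can be read off the single number $u_t$.

**Lemma 1.** *Suppose that all consumers before period $t$ follow the recommendations of a control policy. Following is optimal for the period-$t$ consumer if and only if $u_t\ge\max\{m_A,m_B\}$. If $u_t>m_B$, she strictly prefers to follow a recommendation for $A$.*

All proofs are in the Appendix.

## 5. Simple Case: Incumbent Provider B

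### 5.1. First Best

We need only one property of the planner's solution.

**Lemma 2.** *In the incumbent case with $\delta>0$, every first-best control policy satisfies $u_t\ge m_A$ for all $t$.*

The reason is that replacing $B$ by $A$ never costs the planner an observation. This fails when both qualities are unknown.

### 5.2. Strategic Information Provision

The Gittins index enters only through the statement of the result. It is defined by
$$G_A(x_1)=\sup_{\tau\ge1}\frac{E\big[\sum_{t=1}^{\tau}\delta^{t-1}r(x_t,A)\big]}{E\big[\sum_{t=1}^{\tau}\delta^{t-1}\big]}.\tag{1}$$
Here $A$ is used repeatedly, and $\tau\le\infty$ is a stopping time that counts its uses. (By truncation, allowing $\tau=\infty$ does not change the supremum.) The same formula gives $G_B=r_B$.

**Proposition 1 (PBS Proposition 2).** *In the incumbent case, an optimal messaging policy $g^*$ exists. It satisfies $\pi(g^*)=\pi^*$ unless both $m_A\le r_B$ and $G_A(x_1)>r_B$ hold, in which case $\pi(g^*)<\pi^*$. Moreover, if $m_A>r_B$ and $\delta>0$, every stationary first-best policy is an ICRP.*

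When $m_A>r_B$ and $\delta>0$, Lemma 2 gives $u_t\ge m_A>r_B$, and Lemma 1 finishes the proof. When $m_A\le r_B$, nobody ever tries $A$, and it remains only to ask whether the planner would.

## 6. General Case

Now let both qualities be unknown, and label the providers so that $m_A\ge m_B$. By Lemma 1, incentives place the floor $u_t\ge m_A$ under each period's reward. The floor may now bind, but it is linear in the probabilities of state-action pairs.

Let $X_t$ be the finite set of states reachable in period $t$, and let $X=\bigcup_tX_t$. Every period adds one observation, so the sets $X_t$ are disjoint and all transitions lead from $X_t$ to $X_{t+1}$. Consider the linear program
$$\max_{\rho\ge0}\ \sum_{k\in X}\sum_{i\in S}\rho(k,i)\,r(k,i)\tag{2}$$
subject to
$$\sum_{k\in X_t}\rho(k,B)\,[r(k,B)-r(k,A)]\ge0\qquad(t\ge1),\tag{3}$$
$$\sum_{i\in S}\rho(z,i)=\mathbf 1\{z=x_1\}+\delta\sum_{k\in X}\sum_{j\in S}\rho(k,j)\,\mathcal P_{kjz}\qquad(z\in X).\tag{4}$$
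Given a feasible $\rho$, let $q_\rho$ be the stationary policy that recommends $i$ in state $k$ with probability
$$q_\rho(i\mid k)=\frac{\rho(k,i)}{\rho(k,A)+\rho(k,B)}.$$
Where the denominator vanishes, $q_\rho$ recommends a provider with the highest posterior mean.

**Proposition 2 (PBS Proposition 4).** *In the general case with $m_A\ge m_B$, the program (2)–(4) has an optimal solution. For every optimal solution $\rho$, the policy $q_\rho$ is an ICRP and is optimal among all messaging policies. Its payoff is the value of the program.*

The proof needs no separate revelation principle and no general theory of constrained Markov decision processes.

## 7. Extensions

PBS name exogenous changes in quality as a direction for future work. The proofs of Lemmas 1 and 2 use neither the Beta prior, nor constant quality, nor geometric discounting, so they also apply to the following variant of the incumbent case.

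Let $(Z_t^A)_{t\ge1}$ be any $\{0,1\}$-valued process with commonly known law, unaffected by the consumers' choices and independent of $B$'s outcomes. Let the payoff be $\sum_tw_tu_t$, where $w_t>0$ and $\sum_tw_t<\infty$. Allow messages to depend on the period and on the entire recorded history.

**Proposition 3.** *In this variant a first-best control policy exists. If $E[Z_t^A]>r_B$ for every $t$, then every first-best control policy is an ICRP, so the designer attains first best.*

## 8. Conclusion

With two providers, consumers are willing to follow a policy exactly when each of them expects at least the better prior mean. When the provider with the strictly lower prior mean has known quality, and every period carries positive weight, an optimal planner meets this floor without being asked to. When both qualities are unknown, the floor becomes the incentive constraint of a linear program. Lemma 1 is specific to two providers: with three or more, a consumer has deviations that the floor does not rule out.

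## Appendix

### A. Proofs

**Supporting Result**

**Lemma 3 (Blackwell 1965).** *In the model of §3, some deterministic stationary policy $f$ is first best.*

*Proof.* The right-hand side of
$$V(x)=\max_{i\in S}\Big\{r(x,i)+\delta\sum_z\mathcal P_{xiz}V(z)\Big\}$$
is a contraction on bounded functions, so the equation has a bounded solution $V$. Let $f(x)$ attain the maximum. Under any control policy $\sigma$,
$$E[V(x_t)]\ge u_t+\delta E[V(x_{t+1})],$$
with equality under $f$. Multiplying by $\delta^{t-1}$ and summing gives $\pi(\sigma)\le V(x_1)=\pi(f)$. ∎

**Proof of Lemma 1.** Let $y_t$ be the recommendation. Since $m_i=E[Z_t^i]$,
$$u_t-m_A=E\big[(Z_t^B-Z_t^A)\mathbf 1\{y_t=B\}\big],\qquad u_t-m_B=E\big[(Z_t^A-Z_t^B)\mathbf 1\{y_t=A\}\big].\tag{5}$$
Each right-hand side is the probability of a recommendation times the consumer's conditional gain from following it. ∎

**Proof of Lemma 2.** Let $\sigma$ be first best and fix $t$. Let $\sigma'$ use $A$ in period $t$ and, in every other period, make the choice that $\sigma$ would have made with the same seed and the same outcomes $(Z_s^A)$. This is a control policy: it uses $A$ whenever $\sigma$ does, so it sees every outcome that $\sigma$ records. The two policies earn the same reward outside period $t$, and $\sigma'$ earns $m_A$ in period $t$. Hence
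$$0\le\pi(\sigma)-\pi(\sigma')=\delta^{t-1}(u_t-m_A).\qquad∎$$

**Proof of Proposition 1.** *Case $m_A>r_B$.* If $\delta=0$, only the first consumer counts, and she makes the first-best choice $A$ under any messaging policy. If $\delta>0$, recommend according to any stationary first-best policy; one exists by Lemma 3. Lemma 2 gives $u_t\ge m_A>r_B$ for all $t$. By Lemma 1 and induction on $t$, each consumer strictly prefers to follow $A$ and weakly prefers to follow $B$. Ties go to $B$, so all recommendations are followed and the payoff is $\pi^*$.

*Case $m_A\le r_B$.* Until $A$ is tried the state is $x_1$, so messages are uninformative and the consumer chooses $B$. Thus every messaging policy earns $r_B/(1-\delta)$. It remains to show that $\pi^*$ exceeds this amount exactly when $G_A(x_1)>r_B$.

The policy that uses $A$ for $\tau$ periods and $B$ thereafter earns
$$\frac{r_B}{1-\delta}+E\Big[\sum_{t=1}^{\tau}\delta^{t-1}\big(r(x_t,A)-r_B\big)\Big].$$
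The first-best policy $f$ of Lemma 3 has this form for some stopping time $0\le\tau\le\infty$, because once it chooses $B$ the state stops changing. So $\pi^*>r_B/(1-\delta)$ if and only if the expectation above is positive for some $\tau\ge1$. By (1), this is the condition $G_A(x_1)>r_B$. ∎

**Proof of Proposition 2.** For a control policy $\sigma$ and $k\in X_t$, put
$$\rho^\sigma(k,i)=\delta^{t-1}P(x_t=k,\ y_t=i).$$
This array satisfies (4) by the law of total probability, and its objective value is $\pi(\sigma)$. By (5), the left-hand side of (3) equals $\delta^{t-1}(u_t-m_A)$.

*Every messaging policy gives a feasible point with the same payoff.* Each consumer can secure $m_A$ by ignoring her message. Hence $u_t\ge m_A$ under the induced control policy, which is (3).

*Every feasible point gives an ICRP with the same payoff.* Let $\rho$ be feasible and let $q=q_\rho$. Both $\rho$ and $\rho^q$ solve the recursion
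$$\nu(z,i)=q(i\mid z)\Big[\mathbf 1\{z=x_1\}+\delta\sum_{k,j}\nu(k,j)\,\mathcal P_{kjz}\Big].$$
The recursion fixes $\nu$ on $X_1$ and determines it on $X_{t+1}$ from its values on $X_t$. Therefore $\rho=\rho^q$. If $\delta>0$, then (3) gives $u_t\ge m_A\ge m_B$ for all $t$, and $q$ is an ICRP by Lemma 1 and induction on $t$. If $\delta=0$, the same argument covers $t=1$. In later periods $\rho$ vanishes, so $q$ recommends a provider with the highest posterior mean and is again followed.

*The maximum is attained.* The feasible set is nonempty, since any messaging policy gives a feasible point. Summing (4) shows that a feasible $\rho$ has total mass $\delta^{t-1}$ on $X_t\times S$. Each constraint involves finitely many variables, so the feasible set is a closed subset of the compact product $[0,1]^{X\times S}$. The objective is continuous on this set, because the periods after $T$ contribute at most $\delta^T/(1-\delta)$. ∎

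**Proof of Proposition 3.** A deterministic control policy is a map from the countable set of finite histories to $S$, and these maps form a compact product space. Each $u_t$ lies in $[0,1]$ and depends on finitely many coordinates. Hence $\sum_tw_tu_t$ is continuous and attains its maximum. A randomized policy is deterministic given its seed, so it does no better.

The proofs of Lemmas 1 and 2 apply with $E[Z_t^A]$ in place of $m_A$ and $w_t$ in place of $\delta^{t-1}$. Every first-best policy therefore satisfies $u_t\ge E[Z_t^A]>r_B$ for all $t$. By induction on $t$, its recommendations are followed. ∎
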